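\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathsf{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Centroid-Linkage Clustering without Nearest-Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bateni et al.\ (2024) showed that a $c$-approximate Centroid-Linkage Hierarchical Agglomerative Clustering (HAC) of $n$ points in $\R^d$ can be computed in roughly $n^{1+O(1/c^2)}d^2$ time. We give a short, self-contained proof of this theorem.

Their algorithm keeps a priority queue of nearest neighbors on top of a search structure that is repeatedly rebuilt. Ours places each centroid in hash buckets when it is created, never moves it, and merges two centroids found in a common bucket. Its correctness follows from one union bound and one invariant.
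\end{abstract}

\section{Introduction}

Hierarchical Agglomerative Clustering (HAC) builds a tree of clusters over $n$ points of $\R^d$ by starting from singletons and repeatedly joining the two closest clusters. In \emph{Centroid-Linkage HAC}, two clusters are as close as their centroids are. Even the first merge asks for a closest pair, which in high dimension takes nearly quadratic time under the Strong Exponential Time Hypothesis~\cite{KM}. One therefore allows each merge to be up to $c$ times as long as the shortest one available.

Bateni, Dhulipala, Fletcher, Gowda, Hershkowitz, Jayaram and {\L}\k{a}cki~\cite{BDF} solved this relaxed problem in roughly $n^{1+O(1/c^2)}d^2$ time. Their proof has four layers.
\begin{enumerate}
\item Locality sensitive hashing gives approximate nearest-neighbor search (ANNS) for updates fixed in advance (their Theorem~1).
\item New centroids depend on earlier answers, and hence on the hash functions. To survive such \emph{adaptive updates}, queries are rounded to a net and the structure is rebuilt on a merge-and-reduce schedule (their Lemmas~1--3).
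\item A priority queue stores a neighbor of each centroid. Merges make its entries stale, and a charging argument bounds the cost of repairing them (their Lemmas~4 and~5).
\item Centroids can come arbitrarily close together, so the ANNS has an additive error. A further induction shows that this error is harmless (their Lemma~6).
\end{enumerate}
We replace the first three layers by one fixed collection of hash tables, and the fourth by a short argument about greedy merging. No neighbor is ever searched for, nothing is rebuilt or repaired, and no cost is amortized.

\paragraph{Contribution 1: Anchored Buckets.}
The first point hashed to a bucket becomes its \emph{anchor}. A later point is admitted only if it is really close to the anchor. Any two members of a bucket are then close to each other, however they were chosen. Deletions cannot spoil this property, so nothing goes stale. It remains only to show that every close pair meets in some bucket with a nearby anchor.

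\paragraph{Contribution 2: Adaptive Updates without Rebuilding.}
Each table serves one interval of insertion times, and reports only pairs with one point from each half of that interval. A table therefore has no effect on the algorithm until the first half is complete. The anchors that matter lie in the first half, so they are independent of the table's hash function, even if all functions are drawn at the start.

\paragraph{Contribution 3: Greedy Merging with Fixed Scores.}
The buckets give every pair a score that approximates its distance and never changes. Our algorithm always merges a pair of exactly minimum score. It follows in a few lines that whenever the closest pair is too close for the tables to measure, the algorithm merges precisely that pair.

\subsection{Related Work}

The theorem is due to Bateni et al.~\cite{BDF}, and theirs is the only earlier proof we know. We keep three of their ideas: a union bound over a grid, separate randomness for blocks of geometrically growing size, and the observation that only one centroid at a time is responsible for very small distances. The blocks go back to Bentley and Saxe~\cite{BS}. Andoni, Haris, Kelman and Onak~\cite{AHKO} streamlined the net argument for adaptive queries, with updates that are fixed in advance. Hajiaghayi and Monemizadeh~\cite{HM} use intervals of insertion times to maintain the diameter under adaptive updates. They build a search structure for each completed interval and repair a matching after deletions.

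Eppstein~\cite{Epp} developed HAC as an application of dynamic closest pairs. Attaching the points of a hash bucket to one representative is familiar from the static spanners of Har-Peled, Indyk and Sidiropoulos~\cite{HIS}. Our contribution is the combination of permanent anchors with two-sided buckets, which makes searching, repairing and rebuilding unnecessary. For other linkage functions see~\cite{ACH}, and for parallel algorithms in low dimension see~\cite{BDF2}.

\section{Preliminaries}

We write $D(x,y)$ for Euclidean distance. \emph{With high probability} means with probability at least $1-n^{-\gamma}$, for any prescribed constant $\gamma$. Real arithmetic, floors, elementary functions and samples from standard distributions have unit cost. To keep track of subpolynomial factors, put
\[
  \rho_c := \frac1{c^2}+\frac1{\sqrt{\log n}}.
\]
The constant in an expression $n^{O(\rho_c)}$ is always absolute, and such an expression absorbs polylogarithmic factors.

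\subsection{Formal Description of Centroid-Linkage HAC}

Points are identified by their indices, so two of them may occupy the same position. The inputs $x_1,\dots,x_n$ are initially \emph{active} and have weights $w_i=1$. For $k=n+1,\dots,2n-1$, a \emph{merge} deactivates two active indices $i\ne j$ and activates $k$, with
\begin{equation}\label{eq:merge}
  w_k=w_i+w_j, \qquad x_k=\frac{w_ix_i+w_jx_j}{w_k}.
\end{equation}
Thus $x_k$ is the centroid of a cluster of $w_k$ inputs. The merges form a \emph{$c$-approximate Centroid-Linkage HAC} if, at each of them, $D(x_i,x_j)$ is at most $c$ times the least distance between two active points.

\subsection{Locality Sensitive Hashing}

\begin{theorem}[Euclidean Hashing]\label{thm:lsh}
For $b\ge7$, $s>0$ and $n\ge2$, there are an explicit number $p=p(b,n)\ge n^{-O(\rho_b)}$ and a random function $g$ on $\R^d$ such that, for any fixed $x$ and $y$:
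\begin{enumerate}
\item if $D(x,y)\le s$, then $\Pr[g(x)=g(y)]\ge p$;
\item if $D(x,y)\ge bs$, then $\Pr[g(x)=g(y)]\le p/(4n)$.
\end{enumerate}
Sampling $g$ and evaluating it at a point each take $d\,n^{O(\rho_b)}$ time.
\end{theorem}

With another $o(1)$ term in place of $1/\sqrt{\log n}$, this is the hash family of Andoni and Indyk~\cite{AI} after the usual concatenation~\cite{IM}. That family is the black box from which~\cite{BDF} also starts. For completeness, Appendix~\ref{app:lsh} gives a direct proof of the form stated here.

\section{Dynamic Closest Pairs with Adaptive Updates}

In this section a caller inserts at most $2n$ points $x_1,x_2,\dots$, all from a fixed set $K\subset\R^d$ of diameter at most $\Delta$. An index is active from its insertion until the caller deletes it. The operation \textsc{Pair} asks for two active indices. The caller may choose each operation as an arbitrary function of the answers received so far.

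\begin{theorem}[Closest Pairs with Fixed Scores]\label{thm:pairs}
Let $c\ge84$ and $0<\beta\le\Delta$, with $d,\Delta/\beta\le\poly(n)$. There is a randomized data structure that takes $O(n^{O(\rho_c)}d^2)$ time per operation and implicitly gives each pair of inserted indices a \emph{score} $\ell(i,j)\in(0,\infty]$, with the following properties.
\begin{enumerate}
\item A score never changes once both indices have been inserted.
\item If some active pair has finite score, \textsc{Pair} returns an active pair of least score.
\item With high probability, every pair satisfies
\begin{equation}\label{eq:score}
  D(x_i,x_j)\;\le\;\ell(i,j)\;\le\;c\cdot\max\{D(x_i,x_j),\beta\}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Algorithm Description}

\paragraph{Rounding.}
Let $\tilde x$ be $x$ with every coordinate rounded down to a multiple of $\beta/\sqrt d$. Rounding changes each coordinate of $x-y$ by less than $\beta/\sqrt d$, so
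\begin{equation}\label{eq:round}
  |D(\tilde x,\tilde y)-D(x,y)|\le\beta.
\end{equation}
The set $Q=\{\tilde x:x\in K\}$ has at most $(\Delta\sqrt d/\beta+2)^d$ elements, so $\log|Q|=O(d\log n)$.

\paragraph{Tables.}
The \emph{scales} are the $O(\log n)$ numbers $r\in\{\beta,2\beta,4\beta,\dots\}$ with $r\le\Delta$. Consider a balanced binary tree whose leaves are the indices $1,\dots,2n$ in order. An index below an internal node $v$ is a \emph{left} or a \emph{right} index of $v$, according to the subtree that contains it.

Every internal node owns $L$ tables at every scale $r$. Each table has an independent function $g$ from Theorem~\ref{thm:lsh}, with near distance $s=3r$ and far distance $bs=cr/4$, so that $b=c/12\ge7$. We take $L=\lceil C d\log n/p\rceil$ for a large constant $C$. A table is allocated, and its function sampled, when it is first used. In the analysis we regard all functions as drawn at the start.

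\paragraph{Buckets.}
A table has one \emph{bucket} for each hash value it has seen. A bucket stores a left list, a right list and an \emph{anchor}, which is the first point that hashed to it. The anchor stays even if that point is deleted. A bucket is \emph{ready} when both of its lists are nonempty. For each scale we keep a list of the ready buckets, in the order in which they became ready.

Algorithm~\ref{alg:pairs} gives the operations. All lists are doubly linked, and tables are always visited in a fixed order.

\begin{algorithm}[ht]
\caption{Anchored Buckets}\label{alg:pairs}
\begin{algorithmic}
\Function{Insert}{$x_j$}
  \For{each ancestor $v$ of $j$, each scale $r$, and each table of $v$ at scale $r$}
    \State Let $B$ be the table's bucket for $g(\tilde x_j)$, created with anchor $x_j$ if it is new
    \If{$x_j$ is within distance $cr/2$ of the anchor of $B$}
      \State Append $j$ to $B$'s left list if $j$ is a left index of $v$, and to its right list otherwise
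    \EndIf
  \EndFor
\EndFunction
\Function{Delete}{$j$}
  \State Remove $j$ from every list that contains it
\EndFunction
\Function{Pair}{}
  \State Let $B$ be the first ready bucket at the least scale that has one (return $\bot$ if none does)
  \State \Return the first entries of the two lists of $B$
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Scores.}
Set $\ell(i,j)=cr$, where $r$ is the least scale at which $i$ and $j$ were put on opposite lists of one bucket. If there is no such scale, set $\ell(i,j)=\infty$.

\subsection{Algorithm Analysis}

Only the upper bound in~\eqref{eq:score} involves probability.

\begin{lemma}\label{lem:cover}
With high probability, $\ell(i,j)\le c\cdot\max\{D(x_i,x_j),\beta\}$ for all inserted $i<j$.
\end{lemma}

\begin{proof}
Fix a node $v$, and let $S_v\subseteq Q$ consist of the rounded points of its inserted left indices. Until a right index of $v$ is inserted, no bucket of $v$ is ready. During that period the answers, and hence the caller's operations, are the same as if $v$ had no tables. Every insertion of a left index of $v$ falls in that period. So $S_v$ is determined by the hash functions of the other nodes. Condition on those functions. This fixes $S_v$ and leaves the distribution of $v$'s functions unchanged.

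Consider a scale $r$ and points $y\in S_v$ and $z\in Q$ with $D(y,z)\le3r$. Call a table of $v$ at scale $r$ \emph{good} for $(y,z)$ if
\[
  g(y)=g(z), \qquad\text{and}\qquad D(y',y)<cr/4 \ \text{ for every } y'\in S_v \text{ with } g(y')=g(y).
\]
By Theorem~\ref{thm:lsh}, each table is good with probability at least $p-2n\cdot p/(4n)=p/2$. Hence all $L$ tables fail with probability at most $e^{-pL/2}$. Take a union bound over $(r,y,z)$, remove the conditioning, and sum over $v$. The probability that some $(v,r,y,z)$ has no good table is at most
\[
  O(n\log n)\cdot|Q|^2\cdot e^{-pL/2}\le n^{-\gamma}
\]
when $C$ is large enough. Assume from now on that each has a good table.

Given $i<j$, let $v$ be their lowest common ancestor, so that $i$ is a left index of $v$ and $j$ is a right index. Let $r$ be the largest scale with $r\le\max\{D(x_i,x_j),\beta\}$. Then $D(x_i,x_j)<2r$, and so $D(\tilde x_i,\tilde x_j)\le3r$ by~\eqref{eq:round}. Take a table of $v$ at scale $r$ that is good for $(\tilde x_i,\tilde x_j)$.

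In this table $i$ and $j$ hash to the same bucket. Its anchor $x_a$ has $a\le i$, so $a$ is also a left index of $v$. Goodness gives $D(\tilde x_a,\tilde x_i)<cr/4$, and therefore $D(\tilde x_a,\tilde x_j)<cr/4+3r$. By~\eqref{eq:round}, both $x_i$ and $x_j$ are within $cr/4+4r\le cr/2$ of the anchor. Both are admitted, on opposite lists, so $\ell(i,j)\le cr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
An index joins lists only when it is inserted, which gives property~1. An active pair of score $cr$ makes a bucket of scale $r$ ready, and a ready bucket of scale $r$ yields an active pair of score at most $cr$. This gives property~2. Two members of a bucket of scale $r$ are within $cr/2$ of its anchor, and so within $cr$ of each other. Together with Lemma~\ref{lem:cover}, this gives property~3.

An insertion visits $O(L\log^2n)=O(d\,n^{O(\rho_c)})$ tables. In each it evaluates one hash function (sampling it first if necessary), looks up the value in a balanced search tree, computes one distance, and makes $O(1)$ changes to the bucket and ready lists. This costs $d\,n^{O(\rho_c)}$ per table. A deletion follows pointers saved at insertion and spends $O(1)$ time per table. \textsc{Pair} inspects $O(\log n)$ lists.
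\end{proof}

\section{Centroid-Linkage HAC Algorithm}

We can now prove the main result of Bateni et al.

\begin{theorem}[Centroid HAC; Theorem~5 of~\cite{BDF}]\label{thm:hac}
Suppose we are given $c>1$, numbers $0<\delta\le\Delta$, and $n$ points of $\R^d$ whose pairwise distances lie in $[\delta,\Delta]$, where $c,d,\Delta/\delta\le\poly(n)$. A randomized algorithm computes a $c$-approximate Centroid-Linkage HAC with high probability in time
\[
  O\big(n^{1+O(\rho_c)}d^2\big)\;=\;n^{1+O(1/c^2)+o(1)}d^2.
\]
This is $O(n^{1+O(1/c^2)}d^2)$ for every fixed $c$, and more generally whenever $c\le\log^{1/4}n$.
\end{theorem}

The statement in~\cite{BDF} does not display the $o(1)$, but the proof there has it too. It appears in their Theorem~3 and is then absorbed into $O(1/c^2)$. We display it so that the bound remains valid when $c$ grows quickly with $n$.

\subsection{Algorithm Description}

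If $c<84$, run exact HAC with all pairwise distances in a heap. Otherwise run Algorithm~\ref{alg:hac}.

\begin{algorithm}[ht]
\caption{Approximate Centroid-Linkage HAC}\label{alg:hac}
\begin{algorithmic}
\State Start the structure of Theorem~\ref{thm:pairs} with $\beta=\delta/(3c^2)$, and insert $x_1,\dots,x_n$
\For{$k=n+1,\dots,2n-1$}
  \State $\{i,j\}\gets$ \textsc{Pair}(), stopping with failure if the answer is $\bot$
  \State Output the merge of $i$ and $j$, and compute $w_k$ and $x_k$ by~\eqref{eq:merge}
  \State \textsc{Delete}($i$); \textsc{Delete}($j$); \textsc{Insert}($x_k$)
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Analysis}

The only difficulty is that the closest active pair may be much closer than $\beta$.

\begin{lemma}\label{lem:greedy}
If every pair satisfies~\eqref{eq:score}, then Algorithm~\ref{alg:hac} outputs a $c$-approximate Centroid-Linkage HAC.
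\end{lemma}

\begin{proof}
All scores are finite, so each step merges an active pair of least score. Call an active pair \emph{cheap} if its score is less than $\delta$. We claim that before each merge,
\begin{center}
\emph{every cheap pair contains the most recently inserted index.}
\end{center}
Initially no pair is cheap, because $\ell(i,j)\ge D(x_i,x_j)\ge\delta$. Suppose the claim holds before some merge. If any pair is cheap, then so is the merged pair, and the most recent index is deleted. Thus in all cases no cheap pair survives the two deletions. Scores do not change, so every cheap pair after the next insertion contains the new index. This proves the claim.

Now let $\{i,j\}$ be the pair about to be merged, and let $\{i',j'\}$ be a closest active pair, at distance $D^*$. Then
\[
  D(x_i,x_j)\le\ell(i,j)\le\ell(i',j')\le c\cdot\max\{D^*,\beta\}.
\]
If $D^*\ge\beta$, the merge is $c$-approximate. Otherwise both pairs have score at most $c\beta<\delta$, so both contain the most recent index, say $i=i'$. If $j\ne j'$, then $D(x_j,x_{j'})\le2c\beta$, and hence $\ell(j,j')\le2c^2\beta<\delta$. This would be a cheap pair without the most recent index. Therefore $j=j'$, and the algorithm merges an exactly closest pair.
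\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hac}]
For $c<84$, exact HAC takes $O(n^2(d+\log n))$ time. This is within the bound because $1/c^2=\Omega(1)$.

For $c\ge84$, all centroids lie in the convex hull $K$ of the input, whose diameter is at most $\Delta$. Also $\Delta/\beta=3c^2\Delta/\delta\le\poly(n)$. So Theorem~\ref{thm:pairs} applies, and Lemma~\ref{lem:greedy} gives correctness with high probability. The algorithm performs fewer than $5n$ operations, each in $O(n^{O(\rho_c)}d^2)$ time.
\end{proof}

\section{Conclusion}

Approximate Centroid-Linkage HAC can be read directly from hash buckets. After the inputs are inserted, each merge of Algorithm~\ref{alg:hac} takes $O(n^{O(\rho_c)}d^2)$ time in the worst case. The proof uses~\eqref{eq:merge} only to keep new points in the convex hull, so it also covers median linkage, where the new point is the unweighted midpoint. As in~\cite{BDF}, the constant in $O(1/c^2)$ is left unspecified. Ours is large, and we have not tried to reduce it.

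\appendix
\section{Proof of Theorem~\ref{thm:lsh}}\label{app:lsh}

We combine random Fourier features~\cite{RR}, used for similarity search in~\cite{Chr}, with correlated sampling by exponential clocks~\cite{MJ}. Analyzing correlated sampling through the Hellinger affinity is an idea from~\cite{BHH,KORW}.

\begin{proof}
Rescale so that $bs=1$, and let $t=\min\{\lfloor b^2\rfloor,\,49+\lfloor\sqrt{\log n}\rfloor\}$. Then $49\le t\le b^2$ and $1/t=O(\rho_b)$.

\emph{One hash function.}
For $i=1,\dots,t$, independently draw a standard Gaussian vector $a_i\in\R^d$ and a uniform $\phi_i\in[0,2\pi)$, and put $\theta_i(x)=\langle a_i,x\rangle+\phi_i$. Let $\mu_x$ be the product distribution on $\{0,1\}^t$ whose $i$th bit is $1$ with probability $\sin^2\theta_i(x)$. Draw independent rate-one exponentials $T_\sigma$ for $\sigma\in\{0,1\}^t$. Let $h(x)$ be the string $\sigma$ that minimizes $T_\sigma/\mu_x(\sigma)$, where division by zero gives $\infty$.

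Fix $x$ and $y$, and condition on the $a_i$ and $\phi_i$. Put
\[
 m_\sigma=\min\{\mu_x(\sigma),\mu_y(\sigma)\},\qquad
 m=\sum_\sigma m_\sigma,\qquad
 F=\sum_\sigma\sqrt{\mu_x(\sigma)\mu_y(\sigma)}.
\]
Since $h(x)$ has law $\mu_x$ and $h(y)$ has law $\mu_y$, they agree with probability at most $m\le F$. Conversely, if $m_\sigma>0$, both equal $\sigma$ whenever $T_\tau>T_\sigma(\mu_x(\tau)+\mu_y(\tau))/m_\sigma$ for all $\tau\ne\sigma$. This event has probability
\[
 \frac{m_\sigma}{m_\sigma+\sum_{\tau\ne\sigma}(\mu_x(\tau)+\mu_y(\tau))}\ge\frac{m_\sigma}{2}.
\]
Cauchy--Schwarz gives $F^2\le m\sum_\sigma\max\{\mu_x(\sigma),\mu_y(\sigma)\}\le2m$. Summing over $\sigma$ and removing the conditioning,
\[
  (\E F)^2/4\;\le\;\Pr[h(x)=h(y)]\;\le\;\E F.
\]

\emph{Near and far pairs.}
Because $\mu_x$ and $\mu_y$ are product distributions, $F$ is a product of $t$ independent copies of
\[
 f=|\cos\theta\cos\theta'|+|\sin\theta\sin\theta'|
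  =\max\{|\cos(\theta-\theta')|,\,|\cos(\theta+\theta')|\},
\]
where $\theta=\theta_1(x)$ and $\theta'=\theta_1(y)$. Write $D=D(x,y)$. The difference $\theta-\theta'$ is Gaussian with mean zero and variance $D^2$. Given $a_1$, the sum $\theta+\theta'$ is uniform modulo $2\pi$.

If $D\le1/b$, then $\E f\ge\E\cos(\theta-\theta')=e^{-D^2/2}$. So the collision probability is at least $e^{-tD^2}/4\ge1/(4e)\ge1/11$. If $D\ge1$, then
\[
 \E f^2\le1-\E\big[\sin^2(\theta-\theta')\sin^2(\theta+\theta')\big]
 =1-\frac{1-e^{-2D^2}}4<0.81.
\]
So $\E f\le0.9$, and the collision probability is at most $0.9^t$.

\emph{Concatenation.}
Let $g$ consist of $k=\lceil20\ln(4n)/t\rceil$ independent copies of $h$, and let $p=11^{-k}\ge n^{-O(\rho_b)}$. Near pairs collide with probability at least $p$. Since $t\ge49$, we have $11\cdot0.9^t\le0.9^{t/2}\le e^{-t/20}$. Hence far pairs collide with probability at most $0.9^{tk}\le p\,e^{-tk/20}\le p/(4n)$. Sampling and evaluation take $O(kt(d+2^t))\le d\,n^{O(\rho_b)}$ time.
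\end{proof}

\end{document}
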